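# A Family Closed under Schrödinger Bridges Is Essentially Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger bridge (SB) between two Gaussians has Gaussian marginals at all times, which reduces it to a finite-dimensional problem with a closed form. We ask which other parametric families contain the marginals of all their bridges. For unregularized optimal transport there are many. We prove that any positive amount of noise removes them: for the linear SDEs of diffusion models, every such family that is smooth, identifiable and has finite first moments consists of Gaussians. For an analytic gradient drift on $\mathbb R^d$, we determine exactly when such a family exists, and show that it is Gaussian up to one fixed independent factor. For an arbitrary analytic drift, its members are affine images of a single density, and on a compact analytic manifold it cannot exist. For Brownian motion we list all the families, which correspond to Jordan algebras. No functional form is assumed. The proof follows transport rays to their caustics and rests on a Bernstein-type theorem.

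## 1 Introduction

The *Schrödinger bridge* (SB) is the process closest in relative entropy to a reference diffusion among those with two prescribed marginals (Léonard, 2014). It is now a standard tool for generative modeling and for recovering dynamics from snapshots (De Bortoli et al., 2021), and it is almost always computed numerically.

The main exception is the Gaussian case. Bunne et al. (2023) gave the marginals and drift of the SB between Gaussians for a class of linear reference SDEs. For Brownian motion, they explained the formula as a mechanical system on the Bures–Wasserstein manifold. Their reduction rests on a closure property: a bridge between Gaussians never leaves the Gaussian family.

It is natural to hope for a second such family, for instance Gaussian mixtures, elliptical laws, a family adapted to a nonlinear prior, or an analogue of the Gaussians on a sphere. Optimal transport (OT) encourages this hope. Displacement interpolation preserves every elliptical location-scatter family (Gelbrich, 1990), and on the line it preserves every convex set of quantile functions.

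This paper shows that the hope fails, and identifies what survives. Our **contributions** are:

1. We classify the closed families for all analytic gradient drifts on $\mathbb R^d$, which may be nonlinear and time-dependent (Theorem 2). For the references of Bunne et al., only Gaussian families are closed (Corollary 1).
2. For an arbitrary analytic drift, we show that a closed family on $\mathbb R^d$ consists of affine images of one density, and that a compact manifold carries no closed family (Theorem 1).
3. For Brownian motion, we determine which structured Gaussian models are closed (Theorem 3).

## 2 Preliminaries on Schrödinger Bridges

### 2.1 Gaussian Schrödinger Bridges

For the reference $\sigma W_t$, the SB from $\mathcal N(m,\Sigma)$ to $\mathcal N(m',\Sigma')$ has marginals $\mathcal N(m_t,\Sigma_t)$, where (Mallasto et al., 2022; Bunne et al., 2023)
$$
m_t=(1-t)m+tm',\qquad \Sigma_t=(1-t)^2\Sigma+t^2\Sigma'+t(1-t)(S+S^\top),\qquad S=\Big(\Sigma\Sigma'+\tfrac{\sigma^4}{4}I\Big)^{1/2}. \tag{1}
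$$
Bunne et al. extend this to the linear SDEs
$$
dY_t=(c_tY_t+\alpha_t)\,dt+g_t\,dW_t, \tag{2}
$$
where the coefficients are smooth, $c_t$ and $g_t$ are scalars, and $g_t>0$ on $(0,1)$.

### 2.2 General Reference Processes

Let $\mathcal X$ be either $\mathbb R^d$ or a compact connected real-analytic Riemannian $d$-manifold without boundary. The reference is a non-explosive diffusion on $[0,1]$ with generator $f_t\cdot\nabla+\frac12g_t^2\Delta$, where $f$ is real-analytic in $(t,x)$ and $g>0$ is real-analytic in $t$. After a time change and a dilation we may take $g\equiv1$, and we do so. The transition density $\kappa(r,x;t,y)$ is continuous and positive.

Any two probability measures have exactly one coupling of the form
$$\pi(dx,dy)=\mu_0(dx)\,\kappa(0,x;1,y)\,\mu_1(dy)$$
with $\sigma$-finite $\mu_0,\mu_1$ (Beurling, 1960; Jamison, 1974). The SB is the mixture over $\pi$ of the pinned reference processes. It is the entropy minimizer whenever the minimum is finite (Léonard, 2014).

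For $0<t<1$ the marginal density of the SB is $\rho_t=h_t\hat h_t$, where
$$
h_t=\int\kappa(t,\cdot\,;1,y)\,\mu_1(dy),\qquad \hat h_t=\int\mu_0(dx)\,\kappa(0,x;t,\cdot).
$$
These are smooth positive solutions of the backward and forward Kolmogorov equations. Since the coefficients are analytic, the solutions are analytic in $x$ (Friedman, 1957). Set
$$
\phi_t=\tfrac12\log(h_t/\hat h_t),\qquad v_t=f_t+\nabla\phi_t,\qquad Q[\rho]=\frac{\Delta\sqrt\rho}{2\sqrt\rho}.
$$
The sum and difference of the equations for $\log h$ and $\log\hat h$ give
$$
\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0,\qquad
\partial_t\phi_t+\tfrac12|v_t|^2-\tfrac12|f_t|^2-\tfrac12\operatorname{div}f_t+Q[\rho_t]=0. \tag{3}
$$

## 3 The Closure Problem and Analysis Overview

### 3.1 Closed Families

A *family* is a set $\mathcal M=\{\rho_\theta:\theta\in\Theta\}$ of probability densities, indexed by a smooth manifold of finite dimension $n\ge1$, such that:

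- $(\theta,x)\mapsto\rho_\theta(x)$ is smooth;
- the functions $\partial_{\theta_1}\rho_\theta,\dots,\partial_{\theta_n}\rho_\theta$ are linearly independent for every $\theta$;
- $\theta\mapsto\rho_\theta\in L^1$ is a homeomorphism onto its image.

**Definition.** A family is *closed* if the SB between any two of its members satisfies $\rho_t\in\mathcal M$ and $v_t\in L^1(\rho_t)$ for all $t\in(0,1)$.

The integrability clause is weaker than finite kinetic energy at time $t$, and it is automatic on a compact manifold. It is also automatic for (2) when the members have finite first moments. Indeed, $\nabla\log h_t(X_t)$ and $\nabla\log\hat h_t(X_t)$ are then conditional expectations, given $X_t$, of affine functions of $(X_0,X_t,X_1)$.

The definition involves one reference process, at one noise level and one time horizon. It assumes nothing about how the bridge depends on its endpoints.

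### 3.2 The Classification Problem

**Technical challenges; related work.** Three lines of work bear on the problem.

- **Gaussian formulas.** The static coupling appears in Bojilov and Galichon (2016) and Janati et al. (2020). General linear references are treated by Chen et al. (2016) and Akyildiz et al. (2024), and Hilbert spaces by Georgakis and Panaretos (2026). All of these start from Gaussian marginals.
- **Beyond Gaussians.** Choosing a potential first gives explicit bridges, but one marginal is then an output (Gushchin et al., 2023; Korotin et al., 2024). The formula of Huang (2025) holds for any marginals, but integrates against the unknown static coupling. The closest negative result we know is Huang (2026). It shows that mixing componentwise bridges between Gaussian mixtures is optimal in the small-noise limit only when one affine map matches all components. That result concerns one family and one construction.
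- **Finite-dimensional filters.** Beneš (1981) found exact filters for certain nonlinear drifts, and Ocone (1980) proved that the functions in a finite-dimensional estimation algebra are quadratic. Such arguments use a fixed linear space that is closed under brackets. A closed family supplies no such space, because its velocity potentials vary with $\theta$ in an unknown way.

**Our approach.** The $2n$ endpoint parameters fill an open subset of the phase space $T\Theta$. Equation (3) is quadratic in the velocity parameter, so its homogeneous parts can be separated. The top part says that $\mathcal M$ contains Wasserstein geodesics in all tangent directions. The other parts confine $Q$, along each geodesic, to a finite-dimensional space of functions.

We then continue the transport rays analytically beyond the times at which they cross. At a fold caustic $Q$ blows up, at a time that depends on the ray, and finite-dimensionality forbids this. Finally, we show that only quadratic potentials have no folds.

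The reading of (3) as a Newton equation is known (Conforti, 2019), and its Gaussian version in Bunne et al. is our starting point. That exact geometric optics forces degenerate focal sets is an idea of Friedlander (1947). Counting critical points off a small focal set is familiar from taut and Dupin submanifolds (see Thorbergsson, 1983).

## 4 The Geometry of Closed Families

### 4.1 Closed Families as Mechanical Systems

**Proposition 1.** *Let $\mathcal M$ be closed, and suppose one of its bridges passes through $\rho_{\bar\theta}$ at a time $\bar t\in(0,1)$. There are an interval $\mathcal I\ni\bar t$, a chart $O\ni\bar\theta$, and smooth functions $\chi(t,\theta,x)$ and $\phi_1(\theta,x),\dots,\phi_n(\theta,x)$ on $\mathcal I\times O\times\mathcal X$ with the following properties. Write*
$$\phi_p=\textstyle\sum_jp_j\phi_j,\qquad w=f_t+\nabla\chi,\qquad V_\theta=\operatorname{span}\{1,\phi_1(\theta,\cdot),\dots,\phi_n(\theta,\cdot)\}.$$
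*Then $\rho_\theta>0$, the functions $\rho_\theta,\chi,\phi_j$ are analytic in $x$, and $w,\nabla\phi_j\in L^1(\rho_\theta)$. For every $p\in\mathbb R^n$,*
$$\operatorname{div}(\rho_\theta w)=0,\qquad p\cdot\partial_\theta\rho_\theta+\operatorname{div}(\rho_\theta\nabla\phi_p)=0, \tag{4}$$
$$p\cdot\partial_\theta\phi_p+\tfrac12|\nabla\phi_p|^2\in V_\theta, \tag{5}$$
$$p\cdot\partial_\theta\chi+w\cdot\nabla\phi_p\in V_\theta, \tag{6}$$
$$\partial_t\chi+\tfrac12|w|^2-\tfrac12|f_t|^2-\tfrac12\operatorname{div}f_t+Q[\rho_\theta]\in V_\theta. \tag{7}$$

The proof is in Appendix A. By (4), $V_\theta$ has dimension $n+1$. Condition (5) also holds for elliptical families. The rigidity comes from the term $Q$ in (7), which is absent without noise.

### 4.2 Caustics

For a smooth function $\phi$, let $T_s(x)=\exp_x(s\nabla\phi(x))$ for $s\in\mathbb R$. The *caustic* of $\phi$ is the set of critical values of
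$$\Xi:\mathbb R\times\mathcal X\to\mathbb R\times\mathcal X,\qquad \Xi(s,x)=(s,T_s(x)).$$
A typical caustic contains hypersurfaces. We call a subset of a $(d+1)$-manifold *thin* if its $d$-dimensional Hausdorff measure is zero.

**Proposition 2.** *In Proposition 1, every $\phi\in V_\theta$ with $\theta\in O$ has a thin caustic.*

**Proposition 3.** *Let $\phi$ be smooth with a thin caustic.*

1. *If $\mathcal X$ is compact, then $\phi$ is constant.*
2. *If $\mathcal X=\mathbb R^d$ and $\nabla^2\phi$ is bounded below, then $\phi$ is a polynomial of degree at most two.*

The second statement is global. Locally there are other examples, such as $\phi(x)=|x|$ away from the origin, whose rays focus on a line in space-time. The two propositions yield our first theorem. All three are proved in Appendix B.

**Theorem 1.** *Let the drift be any analytic vector field as in Section 2.2.*

1. *If $\mathcal X$ is compact, there is no closed family.*
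2. *If $\mathcal X=\mathbb R^d$ and $\mathcal M$ is closed, then each $V_\theta$ consists of polynomials of degree at most two, and any two members of $\mathcal M$ are affine images of each other.*

**Implications.** No such prior makes the family of $K$-component Gaussian mixtures closed when $K\ge2$, since affine maps preserve the weights. No such prior admits a closed family on a sphere, a torus or a rotation group.

## 5 Classification of Closed Families

### 5.1 Gradient Drifts

Let $\mathcal X=\mathbb R^d$ and $f_t=\nabla u_t$ with $u$ analytic. The pinned reference processes depend on $u$ only through the potential (Levy and Krener, 1993)
$$U_t=\partial_tu_t+\tfrac12|\nabla u_t|^2+\tfrac12\Delta u_t .$$
Call a subspace $E$ *quadratic* if, in the orthogonal coordinates $x=(y,z)\in E\times E^\perp$,
$$U_t(y,z)=q_t(y)+U_t^\perp(z)\quad\text{for all }t, \tag{8}$$
where $q_t$ is a polynomial of degree at most two and $U^\perp_t(0)=0$. Equivalently, for all $e\in E$ and all $t$, the function $\partial_eU_t$ is affine with gradient in $E$. A sum of quadratic subspaces is therefore quadratic, and there is a largest one, $E_*$.

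### 5.2 Main Result

**Theorem 2.** *Write (8) for $E=E_*$. A closed family exists if and only if $E_*\neq\{0\}$ and there is a smooth positive probability density $\nu$ on $E_*^\perp$ such that $U_t^\perp-Q[\nu]$ is constant for every $t$. In that case:*

1. *The density $\nu$ is unique.*
2. *The family $\mathcal G=\{\mathcal N(m,\Sigma)\otimes\nu\}$, with the first factor ranging over all nondegenerate Gaussians on $E_*$, is closed.*
3. *Every closed family is contained in $\mathcal G$.*

If $E_*=\mathbb R^d$, the factor $\nu$ is absent. Otherwise it takes no part in the transport: every bridge in $\mathcal G$ is the product of a Gaussian process and the same stationary Langevin diffusion.

**Corollary 1.** *Let the reference be (2). A family with finite first moments that contains the marginals of all its bridges consists of Gaussians.*

The proofs are in Appendix C. It remains to ask which Gaussian subfamilies are closed. This matters in high dimension, where one would like to keep the covariances structured. By a *Jordan algebra* we mean a linear space $\mathcal J$ of symmetric $d\times d$ matrices such that $I\in\mathcal J$ and $AB+BA\in\mathcal J$ for all $A,B\in\mathcal J$. Such covariance models are classical in statistics (Jensen, 1988).

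**Theorem 3.** *Let the reference be $\sigma W_t$ with $\sigma>0$. For every affine subspace $L\subset\mathbb R^d$ and every Jordan algebra $\mathcal J$, the family*
$$\{\mathcal N(m,\Sigma):m\in L,\ \Sigma\in\mathcal J,\ \Sigma\succ0\}$$
*is closed. Every closed family is an open subset of one of these.*

The proof is in Appendix D.

**Examples.**

- Under Brownian, Ornstein–Uhlenbeck, VE, VP and sub-VP priors, no family with finite first moments that has a non-Gaussian member is closed.
- On the line, a time-independent drift admits a closed family exactly when $f'+f^2$ is a polynomial of degree at most two. This is the condition of Beneš (1981). It holds for $f=\tanh x$ and fails for the double well $f=x-x^3$.
- Under Brownian motion, diagonal, block-diagonal and circulant covariances give closed families. For $d\ge3$, tridiagonal and Toeplitz covariances do not.

## 6 Conclusion and Future Work

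The reduction of Gaussian SBs to finite-dimensional mechanics has no non-Gaussian counterpart for linear priors of the form (2). Nonlinear gradient priors add only a fixed factor, and compact manifolds admit no such reduction at all.

**Limitations.** Our results concern closure. They do not exclude formulas for particular pairs of marginals, or formulas whose intermediate marginals leave the family. Analyticity of the drift is used in an essential way. For non-gradient drifts on $\mathbb R^d$ we prove affine rigidity, but not a full classification. Degenerate noise and noncompact curved spaces are not treated.

## A Proof of Proposition 1

### A.1 Two Liouville Properties

**Lemma A.1.** *All functions below are smooth on $\mathcal X$.*

1. *If $\rho>0$, $\operatorname{div}(\rho\nabla\xi)=0$ and $\nabla\xi\in L^1(\rho)$, then $\xi$ is constant.*
2. *If $\rho_1,\rho_2$ are positive probability densities and $Q[\rho_2]-Q[\rho_1]$ is constant, then $\rho_1=\rho_2$.*

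*Proof.* Take compactly supported cutoffs $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. For the first claim, testing against $\zeta\arctan\xi$ gives
$$\int\zeta\,\frac{|\nabla\xi|^2}{1+\xi^2}\,\rho\le\frac\pi2\int|\nabla\zeta||\nabla\xi|\,\rho\to0 .$$
For the second, order the densities so that the constant $c$ is nonnegative. Then $\xi=\sqrt{\rho_2/\rho_1}$ satisfies $\operatorname{div}(\rho_1\nabla\xi)=2c\,\xi\rho_1\ge0$. Testing against $\zeta^2\xi$ gives $\int\zeta^2|\nabla\xi|^2\rho_1\le4\int|\nabla\zeta|^2\rho_2\to0$. ∎

### A.2 Bridges Fill an Open Set of Phase Space

The functions $\partial_{\theta_j}\rho_\theta$ are independent. Hence near each parameter there are points $x_1,\dots,x_n$ for which $\theta\mapsto(\rho_\theta(x_i))_i$ is a chart. We always use such charts. Let $\theta_t$ be the parameter at time $t$ of the bridge from $\theta_0$ to $\theta_1$.

**Lemma A.2.** *Suitably normalized, $h$ and $\hat h$ depend continuously on $(\theta_0,\theta_1)$ in $C^\infty_{\rm loc}((0,1)\times\mathcal X)$. The map $(t,\theta_0,\theta_1)\mapsto(t,\theta_t,\dot\theta_t)$ is a homeomorphism of $(0,1)\times\Theta^2$ onto an open subset of $(0,1)\times T\Theta$.*

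*Proof.* **Continuity.** Let a sequence of endpoint pairs converge. The couplings $\pi^k$ are tight. Along any subsequence with weak limit $\pi$, we have $\mu_0^k\otimes\mu_1^k\to\pi/\kappa$ vaguely. Choose nonnegative $\zeta,\zeta'\in C_c$ with $(\pi/\kappa)(\zeta\otimes\zeta')>0$, and normalize $\mu_0^k(\zeta)=1$. Testing against $\zeta\otimes\cdot$ and $\cdot\otimes\zeta'$ shows that both factors converge vaguely. So $\pi/\kappa$ is a product measure, and by uniqueness $\pi$ is the coupling of the limiting endpoints.

Vague convergence gives $\liminf h^k\ge h$ and $\liminf\hat h^k\ge\hat h$ pointwise. The products $h^k\hat h^k$ and $h\hat h$ all have integral one on $(0,1)\times\mathcal X$. Hence $h^k\hat h^k\to h\hat h$ in $L^1$, and almost everywhere along a subsequence. By the two lower bounds, each factor then converges almost everywhere. The parabolic Harnack inequality and interior estimates upgrade this to $C^\infty_{\rm loc}$ convergence.

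By Scheffé's lemma, $\theta_t$ is continuous in $(t,\theta_0,\theta_1)$. In our charts $\theta_t=(\rho_t(x_i))_i$. It is therefore smooth in $t$, and its time derivatives are jointly continuous.

**Injectivity.** Suppose two bridges share $(\theta_t,\dot\theta_t)$ at some time $t$. By (3) and Lemma A.1, their potentials $\phi_t$ differ by a constant. So they have the same $h_t$ and $\hat h_t$ after normalization. By the Chapman–Kolmogorov equation, they have the same $h_r$ for $r\le t$ and the same $\hat h_r$ for $r\ge t$. Both curves of marginals thus solve
$$\partial_r\rho=\tfrac12\Delta\rho-\operatorname{div}\big(\rho(f_r+\nabla\log h_r)\big)\quad(r\le t),$$
$$\partial_r\rho=-\tfrac12\Delta\rho-\operatorname{div}\big(\rho(f_r-\nabla\log\hat h_r)\big)\quad(r\ge t).$$
Evaluated at $x_1,\dots,x_n$, each equation is a smooth ordinary differential equation for $\theta_r$. The two curves therefore agree on $(0,1)$, and so do their endpoints.

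Invariance of domain, in dimension $2n+1$, completes the proof. ∎

### A.3 The Proof

Choose a product neighborhood $\mathcal I\times O\times B$ inside the open set of Lemma A.2, with $B$ a ball of velocities. Let $\phi(t,\theta,p)$ be the potential of the bridge through $(t,\theta,p)$, normalized to vanish at a fixed point $x_*$. It depends continuously on $(t,\theta,p)$ in $C^\infty_{\rm loc}(\mathcal X)$, and
$$\operatorname{div}\big(\rho_\theta(f_t+\nabla\phi)\big)=-p\cdot\partial_\theta\rho_\theta .$$
By Lemma A.1, $\phi$ is affine in $p$, say $\phi=\chi+\sum_jp_j\phi_j$. The coefficients are fixed linear combinations of $n+1$ values of $\phi$. This gives their continuity, their analyticity in $x$, the integrability claims and (4). By (4) and Lemma A.1, $\phi_j$ does not depend on $t$.

**Smoothness.** Along the bridge through $(t,\theta,p)$, let $a=\ddot\theta_t=(\partial_t^2\rho_t(x_i))_i$. By (3), both $a$ and the time derivative $\dot\phi$ of the normalized potential are smooth functions of $(t,\theta,p,x)$ and of finitely many spatial derivatives of $\phi$ at $x,x_*,x_1,\dots,x_n$.

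Freeze $p$ and $x$. The continuous function $(t,\theta)\mapsto\chi+\phi_p$ is differentiable at $(t,\theta)$ along the bridge, whose tangent there is $(1,p)$. Its derivative is the continuous function $R_p=\dot\phi-\phi_a$. Thus the continuous vector field $(1,p,R_p)$ lies in the contingent cone of the graph of $\chi+\phi_p$ at every point. By Nagumo's theorem (1942), every point of the graph starts an integral curve that stays in the graph. These curves project to straight lines, so
$$(\partial_t+p\cdot\partial_\theta)(\chi+\phi_p)=R_p \tag{9}$$
holds along those lines, and hence in distributions.

Put $\omega=(\chi,\phi_1,\dots,\phi_n)$ and $e_{ij}=\partial_i\omega_j+\partial_j\omega_i$, with derivatives in $(t,\theta)$. Since (9) holds for all $p\in B$, each $e_{ij}$ is a fixed linear combination of finitely many $R_p$. Moreover,
$$\Delta_{t,\theta}\,\omega_j=\textstyle\sum_i\big(\partial_ie_{ij}-\tfrac12\partial_je_{ii}\big).$$
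By interior elliptic estimates, $e\in C^0$ implies $\omega\in C^{0,1/2}$, and $e\in C^{k,1/2}$ implies $\omega\in C^{k+1,1/2}$. This applies to every spatial derivative of $\omega$, locally uniformly in $x$. Since $R_p$ is as regular in $(t,\theta)$ as those derivatives, induction shows that $\omega$ is jointly smooth.

**Separation of degrees.** Equations (3) and (9) now give, for $p\in B$,
$$\partial_t\chi+p\cdot\partial_\theta\chi+p\cdot\partial_\theta\phi_p+\tfrac12|w+\nabla\phi_p|^2-\tfrac12|f_t|^2-\tfrac12\operatorname{div}f_t+Q[\rho_\theta]\in V_\theta .$$
The left side is a polynomial in $p$. Its homogeneous parts of degrees two, one and zero must each lie in $V_\theta$, which is (5)–(7). ∎

## B The Geometry of Closed Families

### B.1 Proof of Proposition 2

Fix $t\in\mathcal I$, $\theta\in O$ and $\phi=\phi_p(\theta,\cdot)$.

**Step 1: Geodesics.** By (5) there is a smooth map $G(\theta,p)\in\mathbb R^n$, quadratic in $p$, such that $p\cdot\partial_\theta\phi_p+\phi_{G(\theta,p)}+\frac12|\nabla\phi_p|^2$ is constant in $x$. Solve $\theta''=G(\theta,\theta')$ for $|s|<\varepsilon$ with initial data $(\theta,p)$. Put $\rho^s=\rho_{\theta(s)}$ and $\phi^s=\phi_{\theta'(s)}(\theta(s),\cdot)$. Then
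$$\partial_s\phi^s+\tfrac12|\nabla\phi^s|^2=\text{const}(s),\qquad \partial_s\rho^s+\operatorname{div}(\rho^s\nabla\phi^s)=0. \tag{10}$$
The integral curves of $\nabla\phi^s$ are geodesics of constant speed, so they cannot escape in finite time. The flow is therefore $T_s$. For $|s|<\varepsilon$ it is a diffeomorphism that pushes $\rho^0$ to $\rho^s$. On $\mathbb R^d$ this also gives $\|\nabla^2\phi\|\le1/\varepsilon$.

**Step 2: A fixed finite-dimensional space.** Let
$$Z=\operatorname{span}\{\xi\circ T_s:\ \xi\in V_{\theta(s)},\ |s|<\varepsilon\}.$$
Its elements are analytic. We claim that $\dim Z\le2n+1$.

Given $s_0$ and $r\in\mathbb R^n$, perturb the geodesic by keeping $\theta(s_0)$ and replacing $\theta'(s_0)$ by $\theta'(s_0)+\delta r$. Let $\eta^s$ be the derivative of $\phi^s$ in $\delta$ at $\delta=0$. By (10), $\partial_s\eta^s+\nabla\phi^s\cdot\nabla\eta^s$ is constant in $x$. Hence $\eta^{s_0}\circ T_{s_0}=\eta^0+\text{const}$. Here $\eta^{s_0}=\phi_r(\theta(s_0),\cdot)$, while $\eta^0$ lies in the span of the $2n$ functions $\phi_j(\theta,\cdot)$ and $\partial_{\theta_j}\phi_p(\theta,\cdot)$. This proves the claim.

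**Step 3: Continuation along the rays.** Let $J(s,x)=\det dT_s(x)$, with tangent spaces identified by parallel transport along the ray. It is analytic on $\mathbb R\times\mathcal X$, and $J(0,\cdot)=1$.

Where $J\ne0$, push $\rho^0$ forward by the local diffeomorphism $T_s$, apply $Q$, and evaluate at $T_s(x)$. Call the result $F(s,x)$. The pushed density at $T_s(x)$ is $\rho^0(x)/|J(s,x)|$. So $J^NF$ extends analytically to $\mathbb R\times\mathcal X$ for some integer $N$. For $|s|<\varepsilon$ we have $F(s,\cdot)=Q[\rho^s]\circ T_s$.

By (6), $\partial_s[\chi(t,\theta(s),\cdot)\circ T_s]\in-f_t(T_s)\cdot\partial_sT_s+Z$. Therefore
$$\chi(t,\theta(s),\cdot)\circ T_s\in\Lambda(t,s,\cdot)+Z,\qquad \Lambda(t,s,x)=\chi(t,\theta,x)-\int_0^sf_t(T_rx)\cdot\partial_rT_rx\,dr .$$
The geodesic and $Z$ do not depend on $t$, so also $\partial_t\chi\circ T_s\in\partial_t\Lambda+Z$. By (7), $\partial_t\chi$ is analytic in $x$. Hence $\Lambda$ and $\partial_t\Lambda$ are analytic in $(s,x)\in\mathbb R\times\mathcal X$. Next,
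$$J\,(w\circ T_s)=J\,f_t(T_s)+J\,(dT_s)^{-\top}\nabla(\chi\circ T_s),$$
and the cofactor map $J(dT_s)^{-\top}$ is analytic everywhere.

Compose (7) with $T_s$ and multiply by $J^2$. We obtain finitely many analytic functions $A_1,\dots,A_\ell$ on $\mathbb R\times\mathcal X$ such that
$$(J^2F)(s,\cdot)\in\operatorname{span}\{A_1(s,\cdot),\dots,A_\ell(s,\cdot)\}\qquad(|s|<\varepsilon).$$
Pass to a subfamily that is a basis at some $s$ where this span has maximal dimension. Choose points $x_j$ such that the square matrix $M(s)=(A_i(s,x_j))_{j,i}$ is invertible there. For $s$ in an open interval,
$$(J^2F)(s,x)=\sum_{i,j}A_i(s,x)\,\big(M(s)^{-1}\big)_{ij}\,(J^2F)(s,x_j).$$
After clearing denominators, this is an identity between analytic functions, so it holds on all of $\mathbb R\times\mathcal X$. Let $D\subset\mathbb R$ be the discrete zero set of $\det M(s)\prod_jJ(s,x_j)$. We conclude:
$$J^2F\ \text{ is bounded near every point }(s,x)\text{ with }s\notin D. \tag{11}$$

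**Step 4: Folds contradict (11).** The critical set $\{J=0\}$ is a countable union of analytic submanifolds of dimension at most $d$ (Federer, 1969, §3.4). Suppose the caustic is not thin. By the area formula, there is an analytic hypersurface $\Gamma\subset\{J=0\}$ on which $\Xi$ is an immersion.

At a point of $\Gamma$, the kernel of $d\Xi$ is nonzero, lies in $\{ds=0\}$, and meets $T\Gamma$ trivially. So $\Gamma$ is transverse to the time slices. Let $\xi$ be a local analytic defining function of $\Gamma$. At a generic point of $\Gamma$ we have $s\notin D$, and near it $J$ equals $\xi^{k-1}$ times a nonvanishing function, for some $k\ge2$.

Freeze this $s$. The map $T_s$ locally embeds $\{\xi=0\}$ as a hypersurface of $\mathcal X$. Let $(r,y)$ be Fermi coordinates around that hypersurface, with $r$ the signed distance. Then $(\xi,y\circ T_s)$ are coordinates on the source. In them, $T_s(\xi,y)=(r(\xi,y),y)$, where $r(0,y)=0$ and $\partial_\xi r$ is a nonvanishing multiple of $J$. After choosing the sign of $r$ and multiplying $\xi$ by a positive smooth function, we have $r=\xi^k$.

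On the side $\xi>0$, the square root of the pushed density is therefore
$$\psi=r^{-\beta}\,b(r^{1/k},y),\qquad\beta=\frac{k-1}{2k}>0,$$
with $b$ smooth and positive. The Laplacian equals $\partial_r^2$, plus a smooth multiple of $\partial_r$, plus an operator in $y$ with smooth coefficients. Thus $r^2\Delta\psi/\psi\to\beta(\beta+1)>0$ as $r\downarrow0$. It follows that $J^2F$ is of exact order $\xi^{2k-2}\xi^{-2k}=\xi^{-2}$, contradicting (11). ∎

### B.2 Proof of Proposition 3

A closed thin set does not disconnect a connected $(d+1)$-manifold. This gives a *counting principle*: if a proper smooth map between $(d+1)$-manifolds has a connected target and a thin set of critical values, then all its regular values have the same number of preimages.

**The compact case.** The map $\Xi$ is proper, and it is bijective over small $|s|$. So every regular value has exactly one preimage.

For $s>0$ and $y\in\mathcal X$, let $x$ minimize $\phi(x)+\operatorname{dist}(x,y)^2/(2s)$. The first variation formula gives $T_s(x)=y$ and $s|\nabla\phi(x)|=\operatorname{dist}(x,y)$. Hence $s|\nabla\phi(x)|\le\operatorname{diam}\mathcal X$ whenever $s>0$ and $\Xi(s,x)$ is a regular value.

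Such points $(s,x)$ are dense. Indeed, focal times along each ray are isolated, $\Xi$ is a local diffeomorphism elsewhere, and the caustic has measure zero. The inequality therefore holds for all $s>0$ and all $x$, and $\nabla\phi=0$.

**The Euclidean case.** Let $\Psi(\lambda,x)=(\lambda,\nabla\phi(x)-\lambda x)$, and let $\mathcal C$ be its set of critical values. For $\lambda=-1/s$ we have $\Psi(\lambda,x)=(-1/s,\,T_s(x)/s)$. So $\mathcal C$ is thin away from $\lambda=0$, and its slice at $\lambda=0$ is thin by Sard's theorem.

We show by induction on $d$ that a thin $\mathcal C$ and a lower Hessian bound force $\phi$ to be quadratic. Let $\lambda_1(x)$ be the least eigenvalue of $\nabla^2\phi(x)$. Adding a multiple of $|x|^2$ only translates $\mathcal C$, so we may assume $\inf\lambda_1=0$. In particular $\phi$ is convex. Steps 1 and 2 show that $\lambda_1\equiv0$.

**Step 1: If $\lambda_1\not\equiv0$, then $\phi$ grows quadratically.** The map $\Psi$ is a local diffeomorphism on the nonempty open set $\{0<\lambda<\lambda_1(x)\}$. Choose $(\lambda_0,x_0)$ in this set with image $(\lambda_0,y_0)\notin\mathcal C$.

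Central projection from $(\lambda_0,y_0)$ onto $\{\lambda=-1\}$ is locally Lipschitz on $\{\lambda<\lambda_0\}$. So for almost every $y_1$, the segment $(\lambda(\tau),y(\tau))_{0\le\tau\le1}$ from $(\lambda_0,y_0)$ to $(-1,y_1)$ avoids $\mathcal C$.

Lift the segment through $\Psi$ to a maximal curve $x(\tau)$ starting at $x_0$. Along the lift, $H=\nabla^2\phi-\lambda I$ is nonsingular, so it stays positive definite. Put
$$\ell_x(\tau)=\phi(x)-\tfrac12\lambda(\tau)|x|^2-y(\tau)\cdot x,\qquad \gamma(\tau)=\ell_{x(\tau)}(\tau).$$
Each $\ell_x$ is affine in $\tau$. Since $\nabla\phi(x)-\lambda x=y$ along the lift,
$$\gamma'=\tfrac12(1+\lambda_0)|x|^2-y'\cdot x,\qquad \gamma''=-(\lambda'x+y')^\top H^{-1}(\lambda'x+y')\le0 .$$
The inequality $\gamma'(\tau)\le\gamma'(0)$ bounds $|x(\tau)|$. The lift therefore extends to $\tau=1$, and concavity gives
$$\gamma(0)\le\gamma(1)-\gamma'(1)=\ell_{x(1)}(0).$$
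The endpoints $x(1)=(\nabla\phi+\mathrm{id})^{-1}(y_1)$ are dense in $\mathbb R^d$, and $\gamma(0)$ does not depend on $y_1$. Hence
$$\phi(x)\ge\tfrac12\lambda_0|x|^2+y_0\cdot x+\gamma(0)\qquad\text{for all }x. \tag{12}$$

**Step 2: Quadratic growth is impossible.** By convexity and (12),
$$x\cdot\nabla\phi(x)\ge\phi(x)-\phi(0)\ge\tfrac12\lambda_0|x|^2-C(1+|x|).$$
So $\Psi$ is a proper map of the half-space $\{\lambda<\lambda_0/2\}$ to itself. It is bijective over $\lambda<0$. By the counting principle, every regular value in this half-space has exactly one preimage.

Since $\inf\lambda_1=0$, we can choose $(\lambda,x)$ such that $\lambda_1(x)<\lambda<\lambda_0/2$ and $\lambda$ is not an eigenvalue of $\nabla^2\phi(x)$. After a small perturbation, its image $(\lambda,y)$ is a regular value. Then $x$ is a critical point of $\phi-\frac\lambda2|\cdot|^2-\langle y,\cdot\rangle$ that is not a local minimum. By (12), this function also has a global minimum. That is a second preimage, a contradiction.

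**Step 3: Splitting off a line.** We now know that $\det\nabla^2\phi\equiv0$. By Sard's theorem, $\nabla\phi(\mathbb R^d)$ has measure zero. This set lies in the convex set $\operatorname{dom}\phi^*$ and contains its relative interior (Rockafellar, 1970, §23). So it lies in a hyperplane, and after a rotation $\phi(x)=cx_d+\tilde\phi(x_1,\dots,x_{d-1})$.

If $d=1$, we are done. Otherwise let $\tilde{\mathcal C}$ be the set of critical values for $\tilde\phi$. Then $\mathcal C\supset(\tilde{\mathcal C}\cap\{\lambda\neq0\})\times\mathbb R$. Almost every slice of an $\mathcal H^d$-null set by parallel hyperplanes is $\mathcal H^{d-1}$-null (Federer, 1969, 2.10.25). Together with Sard's theorem at $\lambda=0$, this gives $\mathcal H^{d-1}(\tilde{\mathcal C})=0$. By induction, $\tilde\phi$ is quadratic. ∎

### B.3 Proof of Theorem 1

On a compact manifold, Propositions 2 and 3 make every element of $V_\theta$ constant. This contradicts $\dim V_\theta=n+1\ge2$.

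On $\mathbb R^d$, Step 1 of Appendix B.1 supplies the Hessian bound. So $V_\theta$ consists of polynomials of degree at most two, and the maps $T_s$ are affine. The short solutions of $\theta''=G(\theta,\theta')$ starting at $\theta$ cover a neighborhood of $\theta$. Hence all members near an intermediate marginal of a bridge are invertible affine images of it. By connectedness, all marginals of one bridge for $0<t<1$ have the same affine type.

By the convergence of types theorem, a weak limit of affine images of a density is itself an affine image of that density, provided the limit is not supported in a hyperplane (Billingsley, 1966). Both endpoints therefore have that type too. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 Necessity

Let $\mathcal M$ be closed, and apply Proposition 1 at any intermediate marginal. By (4) and Lemma A.1, the gradient field $w=\nabla(u_t+\chi)$ vanishes. Thus (7) becomes
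$$U_t-Q[\rho_\theta]\in V_\theta\qquad(t\in\mathcal I,\ \theta\in O). \tag{13}$$

Let $E\ne\{0\}$ be spanned by the values of $\nabla\xi$, for all $\xi\in V_\theta$ and $\theta\in O$. Let $E_2\subset E$ be spanned by the ranges of the Hessians $\nabla^2\xi$. Let $\mathcal P$ be the space of polynomials of degree at most two whose gradient takes values in $E$ and whose Hessian has range in $E_2$. Then $V_\theta\subset\mathcal P$.

**Step 1: $E$ is a quadratic subspace.** Fix $t\in\mathcal I$ and write $U=U_t$. Take $\phi\in V_\theta$ with $\nabla\phi(x)=Ax+b$, so that $T_s(x)=(I+sA)x+sb$. Composition with $T_s$ preserves $\mathcal P$.

For each eigenvalue $\lambda$ of $A$, let $\Delta_\lambda$ be the Laplacian along its eigenspace, and put $Q_\lambda=\Delta_\lambda\sqrt{\rho_\theta}/(2\sqrt{\rho_\theta})$. Along the geodesic (10), relation (13) reads
$$U\circ T_s-\sum_\lambda(1+s\lambda)^{-2}Q_\lambda\in\mathcal P .$$
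Membership in $\mathcal P$ is described by linear relations among point values. By analytic continuation, it therefore holds for every real $s$ other than the poles. For $\lambda\ne0$, multiply by $(1+s\lambda)^2$ and let $s\to-1/\lambda$. This gives $Q_\lambda\in\mathcal P$. Consequently
$$U\circ T_s-U\in\mathcal P\qquad\text{for all }s\in\mathbb R. \tag{14}$$

If $Ae=\lambda e$ with $\lambda\ne0$, then $\partial_e(U\circ T_{-1/\lambda})=0$. By (14), $\partial_eU$ is affine with gradient in $E_2$. By linearity this holds for all $e\in E_2$, and it implies $Ax\cdot\nabla U\in\mathcal P$.

Differentiating (14) at $s=0$ gives $(Ax+b)\cdot\nabla U\in\mathcal P$, so $\partial_bU\in\mathcal P$. Hence $\partial_eU\in\mathcal P$ for all $e\in E$. The Hessian of $\partial_eU$ is symmetric with range in $E_2$. It also annihilates $E_2$, because $\partial_{e'}U$ is affine for $e'\in E_2$. So it is zero, and $\partial_eU$ is affine with gradient in $E$.

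This holds for $t\in\mathcal I$, and by analyticity for all $t$. Thus $\{0\}\ne E\subset E_*$.

**Step 2: Factorization.** Use the coordinates $(y,z)\in E_*\times E_*^\perp$. By (13), for $t\in\mathcal I$,
$$Q[\rho_\theta](y,z)=q(y)+U_t^\perp(z),$$
where $q$ has degree at most two. So $U_t^\perp$ is independent of $t\in\mathcal I$, and by analyticity it is independent of $t\in[0,1]$.

The two densities $\rho_\theta(y,z)\rho_\theta(y',z')$ and $\rho_\theta(y,z')\rho_\theta(y',z)$ on $\mathbb R^{2d}$ have the same $Q$. By Lemma A.1 they are equal. Hence $\rho_\theta=\mu\otimes\nu$, where $Q[\mu]-q$ and $Q[\nu]-U^\perp_t$ are constant. By the same lemma, the latter condition determines $\nu$ from the reference alone.

Diagonalize the Hessian of $q$ and repeat the argument. Then $\mu$ is a product of one-dimensional densities $\psi^2$ satisfying $\psi''=(c_2y^2+c_1y+c_0)\psi$.

We must have $c_2>0$. Otherwise the coefficient either tends to $-\infty$ at one end of the line, so that $\psi$ has zeros by Sturm comparison, or it is constant, so that no positive solution is square-integrable. For $c_2>0$, some Gaussian satisfies the same equation with a possibly different $c_0$. Lemma A.1 identifies $\psi^2$ with it.

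So every intermediate marginal lies in $\mathcal G$. Each member of $\mathcal M$ is a weak limit of such marginals and has a density, so it lies in $\mathcal G$ as well.

### C.2 Sufficiency

By Girsanov's theorem and Itô's formula, the reference has density
$$\exp\Big(u_1(Y_1)-u_0(Y_0)-\int_0^1U_t(Y_t)\,dt\Big)$$
with respect to Wiener measure. The Langevin diffusion $dZ=\frac12\nabla\log\nu(Z)\,dt+dW$ is non-explosive, preserves $\nu$, and has potential $Q[\nu]$. Up to factors that depend on a single endpoint, the reference is therefore a product of two path measures: this diffusion on $E_*^\perp$, and Wiener measure on $E_*$ weighted by $\exp(-\int_0^1q_t\,dt)$.

The weight is integrable against Brownian bridges because $\kappa$ is finite. So the second factor has Gaussian pinned processes, with means affine in the endpoints and fixed covariance. Its endpoint kernel is the exponential of a quadratic polynomial. Let $y_0^\top My_1$ be the cross term of that polynomial.

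Given covariances $\Sigma_0,\Sigma_1$, maximize
$$\operatorname{tr}(M^\top C)+\tfrac12\log\det\begin{pmatrix}\Sigma_0&C\\C^\top&\Sigma_1\end{pmatrix}$$
over the bounded set of $C$ for which the block matrix is positive definite. The maximum is interior, and there the off-diagonal block of the inverse equals $-M$. The corresponding Gaussian coupling thus has the product form of Section 2.2. So does its product with the stationary Langevin coupling.

By uniqueness, the SB is the product of a Gaussian process and the stationary Langevin diffusion. The functions $h_t$ and $\hat h_t$ equal $e^{-u_t}\sqrt\nu$ and $e^{u_t}\sqrt\nu$ times exponentials of quadratics in $y$. So $v_t$ is affine in $y$, hence integrable, and $\mathcal G$ is closed. ∎

### C.3 Proof of Corollary 1

The drift in (2) is the gradient of a quadratic, also after the time change. So $U_t$ is quadratic and $E_*=\mathbb R^d$. The integrability clause holds by Section 3.1.

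The coefficients of (2) need only be smooth, and $g$ may vanish at the endpoints. The kernel $\kappa$ is Gaussian, which directly gives its positivity and continuity and the spatial analyticity of $h_t$ and $\hat h_t$. Both $f_t$ and $\partial_tf_t$ are analytic in $x$. The only other use of analyticity in $t$ was to extend statements about $U_t$ from $\mathcal I$ to all times, which is unnecessary when $E_*=\mathbb R^d$. ∎

## D Proof of Theorem 3

**The listed families are closed.** With $A\circ B=\frac12(AB+BA)$, we have $ABA=2A\circ(A\circ B)-A^2\circ B$. So for $\Sigma,\Sigma'\in\mathcal J$, every palindrome $P_k=(\Sigma\Sigma')^{k-1}\Sigma$ lies in $\mathcal J$. Hence so does
$$(\Sigma\Sigma')^k+(\Sigma'\Sigma)^k=2P_k\circ\Sigma'.$$
The matrix $S$ in (1) is a real polynomial in $\Sigma\Sigma'$. Therefore $S+S^\top\in\mathcal J$ and $\Sigma_t\in\mathcal J$. Clearly $m_t\in L$.

**Every closed family is of this form.** By Theorem 2, a closed family is an embedded $n$-manifold of pairs $(m,\Sigma)$. Fix an intermediate marginal $\theta$. The pushforwards $(\mathrm{id}+\nabla\phi_p)_\#\rho_\theta$, for small $p$, form a neighborhood $\mathcal M_0$ of $\theta$ in $\mathcal M$. Their parameters $(m,\Sigma)$ are polynomial in $p$. Let $\mathcal Y$ be the real Zariski closure of $\mathcal M_0$. It has dimension $n$, and every nonempty open part of $\mathcal M_0$ is Zariski dense in it.

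We first vary the noise. By (13), $Q[\rho_\theta]=\phi_{H(\theta)}+\text{const}$ for a smooth map $H$ on $O$. For any $\varsigma>0$, a solution of
$$\ddot\theta=G(\theta,\dot\theta)-\varsigma^4H(\theta)$$
gives Gaussian densities and quadratic potentials. After adjusting constants, they satisfy the continuity equation and $\partial_t\phi+\frac12|\nabla\phi|^2+\varsigma^4Q[\rho]=0$. Then $\sqrt\rho\,e^{\pm\phi/\varsigma^2}$ are exponentials of quadratics that solve the backward and forward heat equations. So these densities are the marginals of an SB with reference $\varsigma W_t$.

For small $\varsigma$, the implicit function theorem joins any two points near $\theta$ by such a solution inside $\mathcal M_0$. By analytic continuation, for these endpoints the point (1), with $\varsigma$ in place of $\sigma$, lies in $\mathcal Y$ for all $t\in\mathbb R$ and all $\varsigma>0$. As $\varsigma\to\infty$,
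$$S+S^\top=\varsigma^2I+\varsigma^{-2}(\Sigma\Sigma'+\Sigma'\Sigma)+O(\varsigma^{-6}). \tag{15}$$

Take $t=c/\varsigma^2$ and let $\varsigma\to\infty$. This gives $(m,\Sigma+cI)\in\mathcal Y$. By Zariski density, $\mathcal Y$ is invariant under adding multiples of $I$ to the covariance. We may therefore subtract $t(1-t)\varsigma^2I$ from (1) and let $\varsigma\to\infty$ at fixed $t$:
$$\big((1-t)m+tm',\ (1-t)^2\Sigma+t^2\Sigma'\big)\in\mathcal Y. \tag{16}$$
By density, (16) holds for all pairs of points of $\mathcal Y$.

Taking equal points in (16) shows that $(m,c\Sigma)\in\mathcal Y$ for $c\ge\frac12$, and hence for all real $c$. Taking $\Sigma=\Sigma'=0$ shows that the means form an affine space $L$. Taking $\Sigma'=0$ and $t=\frac12$ shows that $\mathcal Y$ is a product $L\times\mathcal J$. By (16), $\mathcal J$ is a linear space, and it contains $I$.

Now (1) gives $S+S^\top\in\mathcal J$, and (15) gives $\Sigma\Sigma'+\Sigma'\Sigma\in\mathcal J$ for endpoints near $\theta$. Their covariances span $\mathcal J$, so $\mathcal J$ is a Jordan algebra.

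Finally, bridge $\theta$ to an arbitrary member of $\mathcal M$. The curve (1) is polynomial in $t$ and lies in $\mathcal M_0$ for small $t$. So its endpoint lies in $\mathcal Y$. Thus $\mathcal M\subset L\times\mathcal J$, and $\mathcal M$ is open there because both have dimension $n$. ∎
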